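\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{coro}[lem]{Corollary}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{obs}[lem]{Observation}
\newtheorem{prop}[lem]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\cCFG}{c_{\mathrm{CFG}}}
\newcommand{\cCAT}{c_{\mathrm{CAT}}}
\newcommand{\cLOAD}{c_{\mathrm{LOAD}}}
\newcommand{\cSA}{c_{\mathrm{SA}}}
\newcommand{\cLAS}{c_{\mathrm{LAS}}}

\title{Integrality Gaps for Total Busy Time with Large Parallelism:\\ A Sherali--Adams Bound of $2-\varepsilon$ and a Lasserre Bound of $8/5-\varepsilon$ for the Caterpillar Relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
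\maketitle

\begin{abstract}
In the minimum total busy time problem, interval jobs are distributed over machines that run at most $g$ jobs at once, and each machine is paid for while it is in use. Chen recently formulated the problem exactly in terms of caterpillar forests. His experiments with $g\in\{3,4\}$ found no integrality gap above $1.21$ for the resulting linear relaxation or for the configuration LP with time cuts. We show that the gaps of both relaxations tend to $2$ as $g$ grows, which matches the known upper bound. For $g\ge5$ the gap of the caterpillar relaxation is at least $2-1/\lfloor(g-1)/2\rfloor$. For $g>16(r+2)$ it is still at least $2-16(r+2)/g$ at level $r$ of the Sherali--Adams hierarchy, and the same instances give this gap for the configuration LP with time cuts. A second construction handles semidefinite lifting. For every $\varepsilon>0$ there is a $\delta>0$ such that, for all sufficiently large $g$, level $\lfloor\delta g\rfloor$ of the Lasserre hierarchy on the caterpillar relaxation has gap at least $8/5-\varepsilon$. This remains true after adding all linear inequalities that are valid for uncapacitated caterpillar forests. For fixed $\varepsilon$, the bounds $2-\varepsilon$ and $8/5-\varepsilon$ both hold at a level that is linear in the number of jobs.

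\medskip\noindent\textbf{Key words:} Interval scheduling, Busy time, Integrality gap, Sherali--Adams hierarchy, Lasserre hierarchy, Configuration LP
\end{abstract}

\section{Introduction}\label{sec:intro}
An instance of the \textit{minimum total busy time problem} consists of a set $\J$ of $n$ jobs, each of which occupies a given time interval, and an integer $g$. A schedule places every job on a machine so that no machine ever runs more than $g$ jobs. Any number of machines may be used. A machine is \textit{busy} while it runs at least one job, and the goal is to minimize the sum of the busy times~\cite{Winkler03,Flammini10}.

If $N(t)$ jobs run at time $t$, then at least $\lceil N(t)/g\rceil$ machines are busy at $t$. The integral of this quantity is the \textit{load bound}, and the classical algorithms pay at most twice this bound~\cite{AlicherryBhatia03,KumarRudra05,ChangKM17}. A natural way to improve on the factor $2$ is to round a stronger relaxation. Chen~\cite{Chen26} obtained the factor $3/2$ relative to a linear program for $g=2$. For general $g$ he studied two relaxations that dominate the load bound: the configuration LP with time cuts, and a new relaxation whose integral points are certain caterpillar forests. Their small gaps in his experiments are part of the evidence for his conjecture that the ratio $2-1/g$ is achievable.

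We ask how much these relaxations can deliver. It turns out that neither supports a ratio better than $2-O(1/g)$, and that $o(g)$ levels of the Sherali--Adams hierarchy leave the gap of the caterpillar relaxation at $2-o(1)$. Even $o(g)$ levels of the Lasserre hierarchy leave a gap of at least $8/5-o(1)$. In particular, the bound $3/2$ on the gap for $g=2$ does not extend to general $g$ by any of these routes.

\subsection{Applications}
Busy time measures the length of fiber in an optical line network~\cite{Winkler03} and the time for which servers are powered in a data center~\cite{ChangKM17}. In these settings $g$ is the number of wavelengths on a fiber or of virtual machines on a host, so large values of $g$ are of interest. Relaxations serve there to certify the quality of heuristic schedules, and an integrality gap limits what such a certificate can show.

\subsection{Related Work}
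\textbf{Interval jobs.} The problem is NP-hard for $g=2$~\cite{Winkler03}. The factor $2$ is due to Alicherry and Bhatia~\cite{AlicherryBhatia03} and to Kumar and Rudra~\cite{KumarRudra05}; see also Chang \textit{et al.}~\cite{ChangKM17}. Kumar and Rudra also gave instances whose optimum is almost $3/2$ times the load bound. The revised version~\cite{Chen26b} of Chen's paper contains a polynomial-time approximation scheme for each fixed $g$, and it keeps the conjecture on the ratio $2-1/g$ for the case in which $g$ belongs to the input.

\textbf{Relaxations.} Muir \textit{et al.}~\cite{Muir24} compared several linear programs for $g=2$, and Chen~\cite{Chen26} placed the gap of the configuration LP for this case between $4/3$ and $3/2$. His lower bound uses three identical jobs. With $g+1$ identical jobs it becomes $2g/(g+1)$, but both the time cuts and the caterpillar relaxation solve such instances exactly. For these two stronger relaxations and $g\ge3$, the only earlier lower bounds that we know come from the local search in~\cite{Chen26}. For $g=3$ and $g=4$, they are $1.207$ and $1.158$ for the caterpillar relaxation, and $1.130$ and $1.125$ for the configuration LP with time cuts.

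\textbf{Hierarchies.} The hierarchies of Sherali and Adams~\cite{SA90} and of Lasserre~\cite{Lasserre01} strengthen a relaxation level by level; Laurent~\cite{Laurent03} compares them. For knapsack, Karlin \textit{et al.}~\cite{KMN11} showed that a gap of $2-\varepsilon$ survives linearly many Sherali--Adams levels, whereas constantly many Lasserre levels give $1+\varepsilon$. Kurpisz \textit{et al.}~\cite{Kurpisz18} proved gaps at linear levels for makespan scheduling.

\textbf{Techniques.} Our first construction builds on the known fact that linear hierarchies are slow to derive clique inequalities from pairwise conflicts~\cite{Laurent03}. Our second uses a true probability distribution on infeasible $0/1$ points as a Lasserre solution, a device that appears in work on the cropped cube~\cite{Laurent03,KLM16}. Its analysis uses the standard estimate of the largest eigenvalue of a Hamming ball (see, e.g.,~\cite{FT05}), which we prove in Lemma~\ref{lem:coins} for completeness.

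\subsection{Our Contributions}
We take the two relaxations from~\cite{Chen26} and prove the following.
\begin{itemize}
\item The gap of the configuration LP with time cuts is at least $2-3/(g+1)$ for $g\ge2$ (Proposition~\ref{prop:cfg}). The gap of the caterpillar relaxation is at least $2-1/\lfloor(g-1)/2\rfloor$ for $g\ge5$ (Theorem~\ref{thm:lp}). Since both gaps are at most $2$, both tend to $2$.
\item No algorithm can guarantee more than a fraction $1-1/g+O(1/g^2)$ of the savings of the caterpillar relaxation (Corollary~\ref{cor:sav}). Relative to this relaxation, the savings target $1-1/g$ proposed in~\cite{Chen26} therefore cannot be exceeded by more than $O(1/g^2)$.
\item For $r\ge0$ and $g>16(r+2)$, level $r$ of the Sherali--Adams hierarchy on the caterpillar relaxation has gap at least $2-16(r+2)/g$. This holds even if one takes the better of this bound and the configuration LP with time cuts (Theorem~\ref{thm:sa}).
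\item For fixed $\varepsilon>0$ and large $g$, the Lasserre hierarchy on the caterpillar relaxation has gap at least $8/5-\varepsilon$ at level $\Omega(g)$, on instances with $O(g)$ jobs. Adding all linear inequalities that are valid for uncapacitated caterpillar forests does not change this (Theorem~\ref{thm:las} and Corollary~\ref{cor:las}).
\end{itemize}
These bounds need no complexity assumption. They limit algorithms whose cost is compared with one of these relaxations. They are not hardness results, and they are consistent with Chen's conjecture.

\subsection{Organization}
Section~\ref{sec:prelim} defines the relaxations and the hierarchies. Section~\ref{sec:lp} treats the two linear programs. Sections~\ref{sec:sa} and~\ref{sec:las} prove the Sherali--Adams and Lasserre bounds, and Section~\ref{sec:concl} lists open questions.

\section{Notation and Preliminaries}\label{sec:prelim}
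Throughout, $g\ge2$. Job $a$ has the interval $I_a=[s_a,c_a)$, the total length of the jobs is $L$, and the optimal cost is $\OPT$. The set of jobs running at time $t$ is $\J(t)$, and $N(t)=|\J(t)|$. If $\J(t)$ is constant on an interval $T$, we also write $\J(T)$ and $N(T)$. The intervals between consecutive job endpoints form the set $\T$ of \textit{elementary segments}.

Sort the jobs by start time, breaking ties first by decreasing completion time and then by index. An \textit{arc} $a\to b$ is a pair of overlapping jobs in which $a$ comes first. It is \textit{extending} if $c_b>c_a$ and \textit{nested} otherwise. Every arc has a variable $y_{ab}$, and for a set $S$ of jobs we put
\[
d(S)=|S|-\sum_{a\to b:\ a,b\in S}y_{ab}.
\]

\begin{defs}[\cite{Chen26}]
The \textit{caterpillar relaxation} consists of the bounds $0\le y\le1$ and the following constraints:
\begin{itemize}
\item[(C1)] $\sum_a y_{ab}\le1$ for each job $b$;
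\item[(C2)] $\sum_{b:\,a\to b\text{ extending}}y_{ab}\le1$ for each job $a$;
\item[(C3)] $y_{ab}+y_{bc}\le1$ for each nested arc $a\to b$ and each arc $b\to c$;
\item[(C4)] $d(S)\ge2$ for each $T\in\T$ and each $S\subseteq\J(T)$ of size $g+1$;
\item[(C5)] for each $T\in\T$ and $a\in\J(T)$, the arcs between $a$ and the other jobs of $\J(T)$ have total value at most $g-1$;
\item[(C6)] $d(\J(T))\ge\lceil N(T)/g\rceil$ for each $T\in\T$.
\end{itemize}
Its value $\cCAT$ is the minimum of
\begin{equation}\label{eq:obj}
z(y)=L-\sum_{a\to b}|I_a\cap I_b|\,y_{ab}=\int d(\J(t))\,dt .
\end{equation}
\end{defs}

Chen~\cite{Chen26} proved that the minimum of $z$ over the feasible $0/1$ points is $\OPT$. We call a $0/1$ point an \textit{(uncapacitated) caterpillar forest} if it satisfies (C1)--(C3), and we call $a$ the \textit{parent} of $b$ if $y_{ab}=1$. In such a forest, $d(S)$ counts the jobs of $S$ that have no parent in $S$. Equivalently, it counts the components induced by $S$.

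\begin{obs}\label{obs:light}
For $S\ne\emptyset$, the inequality $d(S)\ge1$ is a sum of constraints (C1) and $y\ge0$. If $N(T)\le g$, then every constraint (C4)--(C6) of $T$ is a nonnegative combination of (C1), $y\ge0$ and the trivial inequality $1\ge0$.
\end{obs}
\begin{proof}
Write $d(S)=\sum_{b\in S}(1-\sum_{a\in S}y_{ab})$. The term of the first job of $S$ equals $1$, and each other term is the slack of (C1) plus some variables. Let $1\le N(T)\le g$. Then (C4) is vacuous and (C6) reads $d(\J(T))\ge1$. This inequality bounds the total value of the arcs inside $\J(T)$ by $g-1$, which gives (C5). The case $N(T)=0$ is trivial.
\end{proof}

\textbf{The configuration LP.} A \textit{configuration} is a nonempty set of jobs that fits on one machine, and its cost is the length of the union of its intervals. The LP gives the configurations nonnegative weights of minimum total cost such that the configurations containing any given job have total weight $1$. The \textit{time cuts} require that, for each $T\in\T$, the configurations meeting $\J(T)$ have total weight at least $\lceil N(T)/g\rceil$. The value with time cuts is $\cCFG^+$.

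\textbf{Hierarchies.} Write every constraint of the caterpillar relaxation, including the bounds, as $\ell(y)\ge0$. We regard polynomials in $y$ as functions on the $0/1$ points. A \textit{literal} is one of the functions $y_{ab}$ and $1-y_{ab}$.

\begin{defs}
Let $\pE$ be a linear functional on the polynomials with $\pE[1]=1$.
\begin{itemize}
\item It is a \textit{level-$r$ Sherali--Adams solution} if $\pE[h\ell]\ge0$ for every constraint $\ell\ge0$ and every product $h$ of at most $r$ literals.
\item It is a \textit{level-$r$ Lasserre solution} if $\pE[f^2]\ge0$ whenever $\deg f\le r+1$, and $\pE[f^2\ell]\ge0$ for every constraint $\ell\ge0$ whenever $\deg f\le r$.
\end{itemize}
The minimum values of $\pE[z]$ over these solutions are $\cSA^r$ and $\cLAS^r$, respectively.
\end{defs}

Thus $\cCAT=\cSA^0\le\cSA^r\le\cLAS^r\le\OPT$. For a given $g$, the \textit{gap} of a lower bound $c$ is the supremum of $\OPT/c$ over all instances. Constraint (C6) and the time cuts show that $\cCAT$ and $\cCFG^+$ are at least $\cLOAD=\int\lceil N(t)/g\rceil\,dt$. Since $\OPT\le2\cLOAD$~\cite{AlicherryBhatia03,KumarRudra05,ChangKM17}, all gaps in this paper are at most $2$.

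\textbf{Conventions for the constructions.} Our time axes are concatenations of \textit{short} intervals of length $1$ and \textit{long} intervals whose lengths are multiples of a parameter $W$. We let $W$ tend to infinity with everything else fixed, and $O(1)$ denotes a term that is bounded independently of $W$. A job runs \textit{from $T$ through $T'$} if it starts at the left end of $T$ and completes at the right end of $T'$.

A \textit{spine of size $k$ around $[\alpha,\beta)$} consists of the jobs
\[
R_j=\Bigl[\alpha-1+\tfrac{j}{k+1},\ \beta+\tfrac{j}{k+1}\Bigr),\qquad 1\le j\le k .
\]
The \textit{spine arcs} $R_j\to R_{j+1}$ are extending. For every job $a$ inside $[\alpha,\beta)$ and every $j$, there is a nested arc $R_j\to a$.

\section{The Two Linear Relaxations}\label{sec:lp}
\subsection{The configuration LP with time cuts}
A time cut can be satisfied cheaply by giving one short job a machine of its own.

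\begin{lem}\label{lem:cfg}
Suppose that $\J$ lies in an interval of length $H$ and contains a set $\mathcal D$ of pairwise disjoint jobs of length $1$ with the following property: $N(t)=g+2$ while a job of $\mathcal D$ runs, and $N(t)\le g$ at all other times. Then $\cCFG^+\le(1+1/g)H+|\mathcal D|$.
\end{lem}
\begin{proof}
At most $g+1$ jobs of $\J\setminus\mathcal D$ run at any time, so their interval graph has a proper coloring with $g+1$ colors. For each color, give weight $1/g$ to the set of jobs of the other $g$ colors, unless it is empty. Give weight $1$ to each singleton from $\mathcal D$. Every job is covered with weight $1$, and the cost is as claimed. The time cuts with $N(T)\le g$ hold because every job is covered. If $N(T)=g+2$, then the singleton contributes $1$, and so do the configurations that contain any other given running job.
\end{proof}

\begin{prop}\label{prop:cfg}
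For $g\ge2$, the gap of $\cCFG^+$ is at least $(2g-1)/(g+1)$.
\end{prop}
\begin{proof}
Let the time axis be $T_1,Z_1,\ldots,T_{g-1},Z_{g-1},T_g$, with $|T_i|=W$ and $|Z_i|=1$. One job covers the whole axis. For each $i<g$, one job runs from $T_1$ through $Z_i$, a job $b_i$ runs from $Z_i$ through $T_g$, and a job of $\mathcal D$ has the interval $Z_i$. Then $N(T_i)=g$ and $N(Z_i)=g+2$, so $\cCFG^+\le(g+1)W+O(1)$ by Lemma~\ref{lem:cfg}.

Suppose that only one machine is busy during $T_i$ and only one during $T_j$, where $i<j$. Both run the job that covers the axis, so they are the same machine. It runs the $g+1$ jobs $\J(T_i)\cup\{b_i\}$ during $Z_i$, which is impossible. Hence $\OPT\ge(2g-1)W$.
\end{proof}

For $g=3$ and $g=4$ this gives $5/4$ and $7/5$.

\subsection{The caterpillar relaxation}\label{sec:inst}
Constraint (C4) detects the conflict in the preceding instance. To hide the conflict, we let a few jobs complete just before each overload. Their children lose their parents, so the relaxation sees a second component during the short overload and does not pay for it during the long interval before.

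Let $k\ge1$ and $m\ge2$ be integers such that
\[
n_i=g-k-i(k+1)\ge2\qquad\text{for }1\le i<m .
\]
The time axis of the instance $\J_{k,m}$ is
\[
G_1,T_1,Z_1,\ \ldots,\ G_{m-1},T_{m-1},Z_{m-1},\ T_m ,
\]
with $|T_i|=W$ and $|G_i|=|Z_i|=1$. The jobs are a spine $R_1,\ldots,R_{k+1}$ around the whole axis and, for each $1\le i<m$, the jobs in Table~\ref{tab:first}.

\begin{table}[ht]
\caption{The jobs of $\J_{k,m}$ with index $i$.}\label{tab:first}
\centering
\begin{tabular}{||c|c|c|c||}
\hline
Jobs & Number & From & Through\\ \hline
$P_i$ & $k$ & $G_i$ & $T_i$\\ \hline
$O_i$ & $n_i$ & $T_i$ & $Z_i$\\ \hline
$B_i$ & $k+1$ & $Z_i$ & $T_m$\\ \hline
$D_i$ & $1$ & $Z_i$ & $Z_i$\\ \hline
\end{tabular}
\end{table}

For $i<m$ we have $N(T_i)=i(k+1)+k+n_i=g$ and $N(Z_i)=g+2$. Also $N(T_m)=g+1-n_{m-1}$, and $N(t)\le g$ everywhere outside the $Z_i$. Let $Q_i=\J(Z_i)\setminus\{D_i\}$. This set has $g+1$ jobs: the spine, $B_1,\ldots,B_i$, and $O_i$.

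\begin{lem}\label{lem:first}
The instance $\J_{k,m}$ has the following properties.
\begin{itemize}
\item[(a)] $\OPT\ge(2m-1)W$.
\item[(b)] $\cCFG^+\le(1+1/g)mW+O(1)$.
\item[(c)] If all arcs incident with the jobs $D_i$ are fixed to $0$, then every constraint (C4)--(C6) is a nonnegative combination of (C1), $y\ge0$, $1\ge0$ and the inequalities $d(Q_i)\ge2$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Suppose that only one machine is busy during $T_i$ and only one during $T_j$, where $i<j$. In both cases it is the machine of $R_1$. This machine then holds $\J(T_i)\cup B_i\supseteq Q_i$, which is impossible.

(b) Apply Lemma~\ref{lem:cfg} with $\mathcal D=\{D_1,\ldots,D_{m-1}\}$.

(c) By Observation~\ref{obs:light}, only the segments $Z_i$ need attention. If $D_i\in S$ and $|S|\ge2$, then $d(S)\ge2$ is the inequality $d(S\setminus\{D_i\})\ge1$. This covers (C6), and (C4) for every set other than $Q_i$. The arcs inside $\J(Z_i)$ have total value $g+1-d(Q_i)$, so (C5) follows from $d(Q_i)\ge2$ and $y\ge0$.
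\end{proof}

\begin{thm}\label{thm:lp}
For $g\ge5$, the gap of $\cCAT$ is at least $2-1/\lfloor(g-1)/2\rfloor$.
\end{thm}
\begin{proof}
Take $k=1$ and $m=\lfloor(g-1)/2\rfloor$, so that $n_i\ge g+1-2m\ge2$. Give value $1$ to the spine arc and to the arcs from $R_1$ to all jobs of the sets $B_i$. For $P_i=\{p\}$ and each $o\in O_i$, put
\[
y_{R_1p}=y_{R_2p}=\frac12,\qquad y_{po}=\frac1{n_i},\qquad y_{R_1o}=1-\frac1{n_i}.
\]
All other variables are $0$. Constraints (C1) and (C2) hold by inspection. A constraint (C3) with two positive variables reads $1/2+1/n_i\le1$, which is true. Since $p\notin Q_i$, we have $d(Q_i)=1+n_i\cdot(1/n_i)=2$. Hence $y$ is feasible by Lemma~\ref{lem:first}(c).

Moreover, $d(\J(T_i))=1$ for all $i\le m$. By \eqref{eq:obj}, $\cCAT\le mW+O(1)$, and Lemma~\ref{lem:first}(a) completes the proof.
\end{proof}

The \textit{savings} of a schedule are $L$ minus its cost.

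\begin{coro}\label{cor:sav}
Let $g\ge5$ and $\beta\in[0,1]$. If every instance has a schedule with savings at least $\beta(L-\cCAT)$, then
\[
\beta\le1-\frac{g-4}{(g-1)(g-2)}=1-\frac1g+O\Bigl(\frac1{g^2}\Bigr).
\]
\end{coro}
\begin{proof}
We convert savings into cost as in~\cite{Chen26}. Constraint (C6) gives $L\le g\,\cCAT$, so
\[
\OPT\le\cCAT+(1-\beta)(L-\cCAT)\le\bigl(1+(1-\beta)(g-1)\bigr)\cCAT .
\]
Theorem~\ref{thm:lp} now yields $(1-\beta)(g-1)\ge1-2/(g-2)$.
\end{proof}

\section{A Gap of $2-O((r+1)/g)$ for Sherali--Adams}\label{sec:sa}
In the proof of Theorem~\ref{thm:lp}, the job $p$ is a nested child with total value $1$ and also a parent with total value $1$, although no caterpillar forest gives it both roles. We obtain a similar effect at higher levels from a signed combination of caterpillar forests. When $k$ is proportional to $r+1$, products of $r$ literals cannot expose the negative part.

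\begin{thm}\label{thm:sa}
Let $r\ge0$ and $g>16(r+2)$. There is an instance with at most $g(g+1)/(4r+6)$ jobs such that
\[
\OPT\ \ge\ \Bigl(2-\frac{16(r+2)}g\Bigr)\max\{\cSA^r,\ \cCFG^+\}.
\]
\end{thm}
\begin{proof}
We use $\J_{k,m}$ and a number $\eta$, where
\[
k=2r+2,\qquad m=\Bigl\lfloor\frac g{4r+6}\Bigr\rfloor\ge4,\qquad \eta=\frac{4(r+2)}g<\frac14 .
\]
Then $n_i>g-m(k+1)\ge g/2$. The spine has at most $g+1$ jobs, and so does each index $i<m$. Hence there are at most $m(g+1)$ jobs.

\emph{Step 1: the functional.} For $i<m$, let \textit{block $i$} consist of the arcs $R_j\to p$, $p\to o$ and $R_1\to o$, where $1\le j\le k+1$, $p\in P_i$ and $o\in O_i$. The variables outside the blocks are fixed: the spine arcs and the arcs from $R_1$ to the sets $B_i$ are $1$, and the rest are $0$. On block $i$ we define the following distributions, for $p\in P_i$.
\begin{itemize}
\item Under $\mu$, each job of $P_i$ picks a uniformly random spine job as its parent, independently of the others. Each job of $O_i$ has the parent $R_1$.
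\item To sample from $\mu_p$, sample from $\mu$ and delete the arc into $p$.
\item To sample from $\nu_p$, sample from $\mu_p$, pick $o\in O_i$ uniformly at random, and replace $R_1\to o$ by $p\to o$.
\end{itemize}
We write $\mu(f)$ for the expectation of $f$ under $\mu$, and likewise for the other distributions. Put
\[
\Delta_p=(2-\eta)\,\nu_p-2(1-\eta)\,\mu_p,\qquad
\Phi_i=(1-\eta)\,\mu+\frac1k\sum_{p\in P_i}\Delta_p .
\]
Since $\Delta_p(1)=\eta$, the signed measure $\Phi_i$ has total mass $1$. Let $\pE$ be integration against the product of $\Phi_1,\ldots,\Phi_{m-1}$. Every point in its support is a caterpillar forest, because a job of $P_i$ has at most one child, and has one only when it has no parent.

\emph{Step 2: three comparisons.} If $h$ is a product of at most $t$ literals of block $i$, then
\begin{align}
\nu_p(h)&\ge(1-t/n_i)\,\mu_p(h),\label{eq:a}\\
\mu(h)&\ge(1-t/k)\,\mu_p(h),\label{eq:b}\\
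\textstyle\frac1k\sum_{p}\mu_p(h)&\ge(1-t/k)\,\mu(h).\label{eq:c}
\end{align}
For \eqref{eq:a}, note that $h$ involves arcs into at most $t$ jobs of $O_i$. If the random job $o$ is not among them, the replacement leaves $h$ unchanged. For \eqref{eq:b}, generate $\mu$ from $\mu_p$ by giving $p$ a random parent. The new arc occurs in $h$ with probability at most $t/(k+1)$. For \eqref{eq:c}, observe that $h$ involves no arc into $p$ for at least $k-t$ jobs $p\in P_i$, and for these $\mu_p(h)=\mu(h)$.

If $t\le r+2$, then $t/n_i\le\eta/2$. Since $(2-\eta)(1-\eta/2)\ge2(1-\eta)$, inequality \eqref{eq:a} gives
\begin{equation}\label{eq:pos}
\Delta_p(h)\ge0\qquad\text{and hence}\qquad\Phi_i(h)\ge0 .
\end{equation}
A product of literals factors over the blocks and the fixed variables. Therefore $\pE$ is nonnegative on every product of at most $r+2$ literals.

\emph{Step 3: feasibility.} Let $h$ be a product of at most $r$ literals. We show that $\pE[h\ell]\ge0$ for every constraint $\ell\ge0$. Step~2 gives this for the bounds and for $1\ge0$. It also gives it for (C3), because $1-y_{ab}-y_{bc}=(1-y_{ab})(1-y_{bc})$ on every caterpillar forest. By Lemma~\ref{lem:first}(c) and linearity, it remains to treat (C1), (C2) and $d(Q_i)\ge2$.

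After the fixed values are substituted, each of these constraints is either a true statement about constants or involves a single block $i$. In the second case the factors of $h$ outside block $i$ contribute a nonnegative number, by \eqref{eq:pos}. So we may assume that $h$ belongs to block $i$, and we must show that $\Phi_i(h\ell)\ge0$. There are four cases.
\begin{itemize}
\item \emph{(C1) for $o\in O_i$.} Here $\ell=0$ on the whole support.
\item \emph{(C1) for $p\in P_i$.} Here $\ell=1$ under $\mu_p$ and $\nu_p$, and $\ell=0$ under the other distributions. Thus $\Phi_i(h\ell)=\Delta_p(h)/k\ge0$.
\item \emph{(C2) for $p\in P_i$.} Here $\ell=0$ under $\nu_p$, and $\ell=1$ under the other distributions. Dropping the nonnegative terms $\Delta_{p'}(h)$ with $p'\ne p$ and using \eqref{eq:b}, we get
\[
\Phi_i(h\ell)\ge(1-\eta)\Bigl(\mu(h)-\frac2k\,\mu_p(h)\Bigr)\ge(1-\eta)\Bigl(1-\frac{r+2}k\Bigr)\mu_p(h)\ge0 .
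\]
\item \emph{The constraint $\ell=d(Q_i)-2\ge0$.} Under $\mu$ and every $\mu_p$, the set $Q_i$ is connected, so $\ell=-1$. Under every $\nu_p$, one job of $O_i$ has its parent outside $Q_i$, so $\ell=0$. By \eqref{eq:c},
\[
\Phi_i(h\ell)=(1-\eta)\Bigl(\frac2k\sum_p\mu_p(h)-\mu(h)\Bigr)\ge(1-\eta)\Bigl(1-\frac{2r}k\Bigr)\mu(h)\ge0 .
\]
\end{itemize}

\emph{Step 4: the value.} For $i<m$, the value of $d(\J(T_i))$ is $1$ under $\mu$, and it is $2$ under every $\mu_p$ and $\nu_p$. Hence $\pE[d(\J(T_i))]=(1-\eta)+2\eta=1+\eta$. Also $d(\J(T_m))=1$. The remaining times have total length $O(1)$, and at these times $\pE[d(\J(t))]\le N(t)\le g+2$. Since $1/g\le\eta$, equation \eqref{eq:obj} and Lemma~\ref{lem:first}(b) give
\[
\max\{\cSA^r,\cCFG^+\}\le(1+\eta)mW+O(1).
\]
We compare this with Lemma~\ref{lem:first}(a). Using $1/m\le(8r+12)/g$, we obtain
\[
\frac{2m-1}{(1+\eta)m}\ \ge\ 2-\frac1m-2\eta\ \ge\ 2-\frac{16r+28}g\ >\ 2-\frac{16(r+2)}g ,
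\]
so the claim holds for all sufficiently large $W$.
\end{proof}

For fixed $\varepsilon\in(0,1)$ and large $g$, the choice $r=\lfloor\varepsilon g/16\rfloor-2$ gives a gap of at least $2-\varepsilon$ with $n=O(g/\varepsilon)$ jobs. The level is then $\Omega(\varepsilon^2n)$.

\section{A Gap of $8/5-\varepsilon$ for Lasserre}\label{sec:las}
Every caterpillar forest satisfies
\[
\sum_{a\to b\text{ nested}}y_{ab}+\sum_{b\to c\text{ extending}}y_{bc}\le1\qquad\text{for each job }b,
\]
and the solutions of Theorems~\ref{thm:lp} and~\ref{thm:sa} violate this inequality on the sets $P_i$. One might therefore hope that a better description of the forests removes the gap. The next theorem shows that a large gap remains, even with a perfect description and semidefinite lifting.

\begin{thm}\label{thm:las}
Let $m\ge1$, $r\ge0$, $q\ge\max\{4,2r+2\}$ and $g\ge2^{m+3}q$ be integers. Then the gap of $\cLAS^r$, on instances with at most $(5m+1)g$ jobs, is at least
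\[
\frac85-\frac1{5m}-\frac1{5q}.
\]
The same holds if, before lifting, any linear inequalities that are valid for all uncapacitated caterpillar forests are added to the relaxation.
\end{thm}

The instance has $m$ periods. Each period has three phases of equal length: a light phase with fewer than $g$ jobs, and two heavy phases with $2g$ jobs. The relaxation pays for $1+2+2$ machines. Up to small losses, a schedule must choose between $2+3+3$ machines and $1+3+4$ machines.

\subsection{The instance}
Period $i$, for $1\le i\le m$, is the concatenation
\[
U_i,\ G_i,\ Z_{i,0},\ T_{i,1},Z_{i,1},\ \ldots,\ T_{i,2q},Z_{i,2q},\ G'_i .
\]
Here $|U_i|=qW$, $|T_{i,j}|=W$, and the other intervals have length $1$. The time axis consists of the periods in order. A set $B_0$ of $8q$ jobs covers the whole axis. Put $\kappa_i=8q(2^i-1)$. The jobs of period $i$ are listed in Table~\ref{tab:second}, and we set $B_m=\emptyset$.

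\begin{table}[ht]
\caption{The jobs of period $i$.}\label{tab:second}
\centering
\begin{tabular}{||l|c|c|c||}
\hline
Jobs & Number & From & Through\\ \hline
$A_i$ & $g-\kappa_i-2q$ & $U_i$ & $Z_{i,0}$\\ \hline
$E_i$ & $g+2q+1$ & $Z_{i,0}$ & $Z_{i,2q}$\\ \hline
$X_i$ & $g-\kappa_i-4q$ & $Z_{i,0}$ & $Z_{i,q}$\\ \hline
$Y_i$ & $g-\kappa_i-4q$ & $Z_{i,q}$ & $Z_{i,2q}$\\ \hline
$B_i$ (if $i<m$) & $\kappa_i+8q$ & $Z_{i,2q}$ & $G'_m$\\ \hline
$a_{i,j}$ ($1\le j<2q$) & one each & $Z_{i,0}$ & $Z_{i,j}$\\ \hline
$b_{i,j}$ ($1\le j<2q$) & one each & $Z_{i,j}$ & $Z_{i,2q}$\\ \hline
$D_{i,j}$ ($0\le j\le2q$) & one each & $Z_{i,j}$ & $Z_{i,j}$\\ \hline
\end{tabular}
\end{table}

Finally, we lengthen eight jobs of $B_0$ so that they form a spine around the whole axis, the \textit{main spine}. In each period we lengthen eight jobs of $E_i$ so that they form a spine around the original interval of $E_i$, the \textit{local spine}. The endpoints of the local spine lie in $G_i$ and $G_i'$. The lengthened jobs remain members of $B_0$ and $E_i$.

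The set $K_i=B_0\cup\cdots\cup B_{i-1}$ runs throughout period $i$. Since $\kappa_{i+1}=2\kappa_i+8q$, it has exactly $\kappa_i$ jobs. We have $\kappa_i\le\kappa_m\le g-8q$, so all numbers in the table are positive. During $T_{i,j}$, the running jobs are $K_i$, $E_i$, one job from each pair $\{a_{i,l},b_{i,l}\}$, and either $X_i$ (if $j\le q$) or $Y_i$ (if $j>q$). Counting gives
\begin{equation}\label{eq:loads}
N(U_i)=g-2q,\qquad N(T_{i,j})=2g,\qquad N(Z_{i,j})\le3g .
\end{equation}
For the last bound, note that $N(Z_{i,j})\le2g+2+\max\{|A_i|,|Y_i|,|B_i|\}$. At all other times $N(t)\le g-2q+8\le g$.

The sets $B_i$ contain at most $g$ jobs in total. Apart from $B_i$, period $i$ has the $2q+1$ jobs $D_{i,j}$ and at most $4g$ other jobs. Hence $n\le(5m+1)g$.

\subsection{The cost of a schedule}
\begin{lem}\label{lem:second}
$\OPT\ge\bigl(m(8q-1)-q\bigr)W$.
\end{lem}
\begin{proof}
Fix a schedule, and let $M(T)$ be the number of machines that are busy during $T$. Call period $i$ \textit{packed} if $M(U_i)=1$.

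\emph{Step 1: in every period, $\sum_jM(T_{i,j})\ge6q-1$.} By \eqref{eq:loads}, each of the $2q$ terms is at least $2$. Suppose that $M(T_{i,j})=M(T_{i,l})=2$ with $j<l$. The set $E_i$ has more than $g$ jobs and runs during both intervals, so the same two machines are busy in both. They hold $\J(T_{i,j})$ and also $b_{i,j}\in\J(T_{i,l})$. These $2g+1$ jobs all run during $Z_{i,j}$, a contradiction. So at most one term equals $2$.

\emph{Step 2: if period $i$ and some later period are packed, then $\sum_jM(T_{i,j})\ge7q$.} Let $M_1$ be the machine that is busy during $U_i$. It holds $K_i\cup A_i$. In the later packed period, $B_0$ and $B_i$ share a machine, so $M_1$ holds $B_i$ as well. Its capacity during $Z_{i,0}$ and during $Z_{i,2q}$ now gives two bounds:
\begin{itemize}
\item[(i)] $M_1$ holds at most $g-|K_i|-|A_i|=2q$ jobs of $E_i\cup X_i$;
\item[(ii)] $M_1$ holds at most $g-|K_i|-|B_i|=g-2\kappa_i-8q$ jobs of $Y_i$.
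\end{itemize}
By (i), at least $g+1$ jobs of $E_i$ are not on $M_1$. Hence two further machines $M_2$ and $M_3$ hold jobs of $E_i$, and $M_1,M_2,M_3$ are busy during every $T_{i,j}$.

Suppose that $M(T_{i,j})=M(T_{i,l})=3$ for some $j\le q<l$. Then all of $E_i\cup X_i\cup Y_i$ is on these three machines. By (i) and (ii), the number of these jobs on $M_2$ and $M_3$ is at least
\[
(g+2q+1)+2(g-\kappa_i-4q)-2q-(g-2\kappa_i-8q)=2g+1 .
\]
They all run during $Z_{i,q}$, a contradiction. Therefore $M(T_{i,j})\ge4$ for all $j\le q$ or for all $j>q$, and the sum is at least $3q+4q$.

\emph{Step 3: summation.} We count the cost of the long intervals in units of $W$. A period that is not packed costs at least $2q+(6q-1)=8q-1$. A packed period that is followed by some other packed period costs at least $q+7q=8q$. The last packed period, if there is one, costs at least $q+(6q-1)=7q-1$.
\end{proof}

\subsection{The Lasserre solution}
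We attach most jobs of the heavy phases to one of the two spines by tossing a coin. The resulting forests do not respect the capacity. However, each single constraint (C4) is violated so rarely that polynomials of low degree cannot detect it.

\begin{lem}\label{lem:coins}
Let $f$ be a polynomial of degree at most $r$ in independent fair coins $\xi_j\in\{0,1\}$. Let $V$ be a set of $v\ge4r+4$ indices, and let $\Xi=\sum_{j\in V}\xi_j$. Then $\E[f^2(\Xi-1)]\ge0$.
\end{lem}
\begin{proof}
Put $x_j=1-2\xi_j$ and expand $f=\sum_{|F|\le r}\hat f(F)\prod_{j\in F}x_j$, so that $\E[f^2]=\sum_F\hat f(F)^2$. In the following sums, $(j,F)$ ranges over the pairs with $j\in V\cap F$. By the Cauchy--Schwarz inequality,
\[
\E\Bigl[f^2\sum_{j\in V}x_j\Bigr]=2\sum_{(j,F)}\hat f(F)\hat f(F\setminus\{j\})
\le2\Bigl(\sum_{(j,F)}\hat f(F)^2\Bigr)^{1/2}\Bigl(\sum_{(j,F)}\hat f(F\setminus\{j\})^2\Bigr)^{1/2}
\le2\sqrt{rv}\;\E[f^2].
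\]
Since $\Xi=\frac12(v-\sum_{j\in V}x_j)$, we get $\E[f^2\,\Xi]\ge(v/2-\sqrt{rv})\,\E[f^2]$. Finally, $rv\le(v/4-1)v<(v/2-1)^2$, so the factor is at least $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:las}]
\emph{Step 1: the distribution.} Consider the jobs that are neither spine jobs nor jobs $D_{i,j}$. Call such a job \textit{bound} if it lies in some $A_i$ or $B_i$, including $B_0$, and \textit{free} otherwise. Give each of these jobs a label in $\{1,\ldots,8\}$. The labels are distributed as evenly as possible within $\bigcup_iB_i$, and as evenly as possible within the remaining jobs of each period.

Form a random forest as follows. It contains all spine arcs, and the jobs $D_{i,j}$ are isolated. The parent of a bound job with label $\lambda$ is the $\lambda$-th job of the main spine. A free job with label $\lambda$ tosses its own fair coin. Its parent is the $\lambda$-th job of the main spine if the coin shows $0$, and the $\lambda$-th job of the local spine of its period if the coin shows $1$.

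Let $\pE$ be the expectation $\E$ over this forest. Clearly $\E[f^2]\ge0$ for all $f$. Every variable $y_{ab}$ is an affine function of the coins, so a polynomial of degree at most $r$ in $y$ has degree at most $r$ in the coins.

\emph{Step 2: constraints that hold for every outcome.} All chosen arcs other than spine arcs are nested and end in leaves. Hence every outcome is a caterpillar forest, and it satisfies the bounds, (C1)--(C3) and all added inequalities.

For (C5), a job outside the spines has at most one neighbor. At any time, the running jobs outside $\bigcup_iB_i$ belong to a single period. So the number of running neighbors of a spine job is at most $\lceil g/8\rceil+\lceil4g/8\rceil+2$, which is at most $g-1$ because $g\ge64$.

For (C6), every outcome satisfies
\begin{equation}\label{eq:comps}
d(\J(U_i))=1,\qquad d(\J(T_{i,j}))=2,\qquad d(\J(Z_{i,j}))=3 .
\end{equation}
By \eqref{eq:loads} and Observation~\ref{obs:light}, (C6) holds on all segments. Thus $\E[f^2\ell]\ge0$ for every $f$ and every constraint other than (C4).

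\emph{Step 3: the constraints (C4).} Let $S\subseteq\J(T)$ have $g+1$ jobs. Then $T$ is some $T_{i,j}$ or $Z_{i,j}$. If $S$ contains a job $D_{i,j}$, or meets both the main spine and the local spine, or meets neither, then $d(S)\ge2$ for every outcome. So assume that $S$ contains no job $D_{i,j}$ and meets exactly one spine.

Suppose first that this is the main spine. At any time, at most $g-2q$ jobs of the sets $A_i$ and $B_i$ are running. Hence $S$ contains at least $2q+1\ge4r+4$ free jobs. Let $\Xi$ be the number of those whose coin shows $1$. None of these $\Xi$ jobs has a parent in $S$, and neither does the first spine job of $S$. Thus $d(S)-2\ge\Xi-1$ for every outcome, and Lemma~\ref{lem:coins} gives $\E[f^2(d(S)-2)]\ge0$ whenever $\deg f\le r$.

Now suppose that $S$ meets only the local spine. If $S$ contains a bound job, then $d(S)\ge2$ for every outcome. Otherwise $S$ contains at least $g-7\ge4r+4$ free jobs, and the same argument applies with the two sides of the coins exchanged.

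\emph{Step 4: the value.} By \eqref{eq:obj} and \eqref{eq:comps},
\[
\cLAS^r\le m\,(qW+2\cdot2qW)+O(1)=5mqW+O(1).
\]
The theorem follows from Lemma~\ref{lem:second} by letting $W$ tend to infinity.
\end{proof}

\begin{coro}\label{cor:las}
For every $\varepsilon\in(0,1)$ there is a $\delta>0$ such that, for all sufficiently large $g$, the gap of $\cLAS^{\lfloor\delta g\rfloor}$ is at least $8/5-\varepsilon$ on instances with $O(g/\varepsilon)$ jobs. This also holds with the additional inequalities allowed in Theorem~\ref{thm:las}.
\end{coro}
\begin{proof}
Take $m=\lceil1/\varepsilon\rceil$, $q=\lfloor g/2^{m+3}\rfloor$ and $\delta=2^{-m-5}$. For large $g$ we have $q\ge\max\{4,\,2\lfloor\delta g\rfloor+2,\,1/\varepsilon\}$, so Theorem~\ref{thm:las} gives the claim.
\end{proof}

\section{Concluding Remarks}\label{sec:concl}
As $g$ grows, the configuration LP with time cuts and the caterpillar relaxation have the same limiting gap as the load bound, namely $2$. For the caterpillar relaxation this persists through $o(g)$ Sherali--Adams levels, and a gap of at least $8/5-o(1)$ persists through $o(g)$ Lasserre levels.

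We have not determined the limiting gap of the Lasserre hierarchy, which at any fixed level lies between $8/5$ and $2$. We also do not know whether the deficit $O((r+1)/g)$ in Theorem~\ref{thm:sa} has the right order. Theorem~\ref{thm:las} does not cover the capacity inequalities $d(S)\ge\lceil|S|/g\rceil$ for arbitrary sets $S\subseteq\J(T)$, and the gap of the relaxation that includes them is a natural next question. Finally, our hierarchy bounds need large $g$; they leave open the conjecture in~\cite{Chen26b} that the configuration LP has gap $4/3$ for $g=2$.

\begin{thebibliography}{99}

\bibitem{AlicherryBhatia03}
M.~Alicherry and R.~Bhatia, ``Line system design and a generalized coloring problem,'' in \emph{Algorithms -- ESA 2003}, LNCS 2832, Springer, 2003, pp. 19--30.

\bibitem{ChangKM17}
J.~Chang, S.~Khuller, and K.~Mukherjee, ``LP rounding and combinatorial algorithms for minimizing active and busy time,'' \emph{Journal of Scheduling}, vol.~20, no.~6, pp. 657--680, 2017.

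\bibitem{Chen26}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A $3/2$-approximation for parallelism two and a forest characterization for general parallelism,'' arXiv:2611.32048, version of November 2026.

\bibitem{Chen26b}
C.-Y. Chen, ``Minimizing total busy time with bounded parallelism: A PTAS for fixed parallelism and a fast $3/2$-approximation for parallelism two,'' arXiv:2611.32048, version of December 2026.

\bibitem{Flammini10}
M.~Flammini, G.~Monaco, L.~Moscardelli, H.~Shachnai, M.~Shalom, T.~Tamir, and S.~Zaks, ``Minimizing total busy time in parallel scheduling with application to optical networks,'' \emph{Theoretical Computer Science}, vol.~411, pp. 3553--3562, 2010.

\bibitem{FT05}
J.~Friedman and J.-P. Tillich, ``Generalized Alon--Boppana theorems and error-correcting codes,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~19, no.~3, pp. 700--718, 2005.

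\bibitem{KMN11}
A.~R. Karlin, C.~Mathieu, and C.~T. Nguyen, ``Integrality gaps of linear and semi-definite programming relaxations for knapsack,'' in \emph{Proceedings of IPCO}, 2011; arXiv:1007.1283.

\bibitem{KumarRudra05}
V.~Kumar and A.~Rudra, ``Approximation algorithms for wavelength assignment,'' in \emph{Proceedings of FSTTCS}, LNCS 3821, Springer, 2005, pp. 152--163.

\bibitem{KLM16}
A.~Kurpisz, S.~Lepp\"anen, and M.~Mastrolilli, ``Tight sum-of-squares lower bounds for binary polynomial optimization problems,'' in \emph{Proceedings of ICALP}, 2016.

\bibitem{Kurpisz18}
A.~Kurpisz, M.~Mastrolilli, C.~Mathieu, T.~M\"omke, V.~Verdugo, and A.~Wiese, ``Semidefinite and linear programming integrality gaps for scheduling identical machines,'' \emph{Mathematical Programming}, vol.~172, pp. 231--248, 2018.

\bibitem{Lasserre01}
J.~B. Lasserre, ``An explicit exact SDP relaxation for nonlinear 0-1 programs,'' in \emph{Proceedings of IPCO}, 2001, pp. 293--303.

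\bibitem{Laurent03}
M.~Laurent, ``A comparison of the Sherali--Adams, Lov\'asz--Schrijver, and Lasserre relaxations for 0--1 programming,'' \emph{Mathematics of Operations Research}, vol.~28, no.~3, pp. 470--496, 2003.

\bibitem{Muir24}
C.~Muir, L.~Marshall, and A.~Toriello, ``Temporal bin packing with half-capacity jobs,'' \emph{INFORMS Journal on Optimization}, vol.~6, no.~1, pp. 46--62, 2024.

\bibitem{SA90}
H.~D. Sherali and W.~P. Adams, ``A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems,'' \emph{SIAM Journal on Discrete Mathematics}, vol.~3, no.~3, pp. 411--430, 1990.

\bibitem{Winkler03}
P.~Winkler and L.~Zhang, ``Wavelength assignment and generalized interval graph coloring,'' in \emph{Proceedings of SODA}, 2003, pp. 830--831.

\end{thebibliography}
\end{document}
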